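# Removing surplus clusters in a block Markov chain

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study whether the Cluster Improvement Algorithm for Block Markov Chains (BMCs) can repair an overestimate of the number of clusters $K$. The algorithm repeatedly sends each of the $n$ states to the cluster that best explains its transitions, so a cluster may lose all of its states. We first show that the original algorithm has fixed points with surplus clusters. We then add $\beta\ln\hat\alpha$ to the score of a cluster holding a fraction $\hat\alpha$ of the states, along with two simple regularizations. Bayes' rule suggests $\beta=1$, but we prove that the critical weight is $\beta=2$. Let the sample path have length $T_n=\omega(n)$. For $\beta>2$, every approximate refinement of the true partition into boundedly many clusters is reduced to exactly $K$ clusters in $O(\ln n)$ iterations, with at most $ne^{-cT_n/n}$ misclassified states. For $\beta<2$ there is a surplus cluster of linear size that is never removed. The threshold does not depend on the parameters of the BMC.

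## 1 Introduction

Many clustering algorithms for the Stochastic Block Model (SBM) work in two stages. A spectral stage produces a rough partition. A local stage then reassigns the vertices using a likelihood fitted to that partition. The same design works for Block Markov Chains (BMCs) [14], in which one observes a single sample path on $n$ states and the transition probabilities depend only on the clusters of the two states involved.

The theory of the local stage assumes that the first stage found the right number of clusters. Suppose instead that the first stage has cut one true cluster into two pieces. The pieces follow the same law, so one may hope that one of them absorbs the other. However, each piece is fitted to the noise of its own members, and the same noise is used in every iteration. This gives a piece some hold on its states. Our goal is to determine how strong that hold can be.

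### 1.1 Focus of this paper

Cronk [8, Section 2.3] points out that the number $\hat K^{\mathrm{CI}}_t$ of nonempty clusters after $t$ improvement steps is an estimator of $K$. He sets it aside because it did not differ from the spectral estimate in his experiments. This raises two questions:

- Does $\hat K^{\mathrm{CI}}_t$ reach $K$ from every start with too many clusters?
- If not, how strongly must the algorithm favor large clusters before it does?

Proposition 1 answers the first question negatively. Theorems 1 and 2 answer the second: the logarithm of the cluster size needs twice its Bayesian weight.

### 1.2 Methodology

There are about $e^{m\ln(n/m)}$ sets of $m\ll n$ states. Making one of them a cluster therefore raises the log-likelihood by at most about $\ln(n/m)$ per state, and any weight $\beta>1$ makes this unprofitable. The algorithm, however, judges states one at a time. A transition inside the set is credited to both of its endpoints, so each member can see a gain of $2\ln(n/m)$.

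For the positive result we show that the total gain of the states choosing surplus clusters is at most the entropy of the old surplus set plus that of the new one. This holds for all partitions at once, so the sample path can be reused. For the negative result we find a set that spends all of its entropy on internal transitions. None is then left for any fluctuation that could dissolve it.

### 1.3 Related work

#### 1.3.1 Clustering in BMCs

The Cluster Improvement Algorithm was introduced and analyzed for known $K$ in [14], following [17]. Spectral estimators of $K$ are given in [8] and [16], based on the norm bounds of [15]. These results do not cover the improvement stage with a wrong number of clusters. The exceptional set in Section 5.2 is built as in [14], [17].

#### 1.3.2 Emptying surplus clusters

The weight $\beta=1$ is that of classification EM [4], and a free weight appears in entropy-constrained quantization [6]. Greedy algorithms that start with too many clusters and let some vanish are used for SBMs in [7]. On the other hand, [12] and [3] find that unpenalized overfitted block models keep all clusters occupied. For mixtures, [13] gives a threshold on the prior for the posterior to empty extra components. For SBMs, [5] studies a penalized global criterion for $K$. We know of no earlier result locating the weight at which a local algorithm for a block model removes surplus clusters.

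#### 1.3.3 Dense submatrices

Submatrices of Gaussian matrices with a large average are studied in [2] and [11]. Lemma 6 is a counterpart for the transition counts of a BMC. Its proof combines a second moment estimate with concentration, an idea of Frieze [10].

### 1.4 Notation

Let $V=\{1,\dots,n\}$. For a matrix $Y$ and $A,F\subseteq V$ we write $Y_{A,F}=\sum_{x\in A,y\in F}Y_{x,y}$. Put
$$\ell_A=\ln\frac{en}{|A|},\qquad H(A)=|A|\,\ell_A,\qquad H(\varnothing)=0 .$$
The entropy $H(A)$ is an increasing concave function of $|A|$.

Positive constants $c,C$ may change from line to line. They do not depend on $n$, on the sets considered, or on the parameter $b$ of Section 3. "With high probability" means with probability tending to one as $n\to\infty$, and inequalities are meant for large $n$.

## 2 State of the art

### 2.1 Block Markov Chains

The states are divided into true clusters $\mathcal V_1,\dots,\mathcal V_K$ with $|\mathcal V_i|/n\to\alpha_i>0$. A state $x\in\mathcal V_i$ has *type* $\sigma(x)=i$. For a fixed stochastic matrix $p$ with positive entries, the transition matrix is
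$$P_{x,y}=\frac{p_{\sigma(x),\sigma(y)}}{|\mathcal V_{\sigma(y)}|}=:\frac{q_{\sigma(x),\sigma(y)}}{n}.$$
Its stationary distribution is denoted by $\Pi$. We assume that types are distinguishable: for $i\ne i'$ there is a $k$ with $p_{i,k}\neq p_{i',k}$ or $p_{k,i}/\alpha_i\ne p_{k,i'}/\alpha_{i'}$. This is the condition $I(\alpha,p)>0$ of [14].

We observe $X_0,\dots,X_T$ with $T=T_n$, and we assume throughout that
$$d:=T/n\to\infty,\qquad T\le n^{O(1)} .$$
Let $\hat N_{x,y}$ count the transitions from $x$ to $y$. Put $d_A=\hat N_{A,V}$ and $e(A,F)=\hat N_{A,F}+\hat N_{F,A}$. Note that $|d_A-\hat N_{V,A}|\le1$.

### 2.2 Cluster Improvement Algorithm

Given a partition $(\hat{\mathcal V}_a)_a$, put
$$\hat\alpha_a=\frac{|\hat{\mathcal V}_a|}{n},\qquad \hat q_{a,k}=\frac{\hat N_{\hat{\mathcal V}_a,\hat{\mathcal V}_k}}{d_{\hat{\mathcal V}_a}\hat\alpha_k},$$
with $\hat q_{a,k}=1$ if $d_{\hat{\mathcal V}_a}=0$. The algorithm of [14] simultaneously sends every state $x$ to a cluster $a$ maximizing
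$$\sum_k\Big(\hat N_{x,\hat{\mathcal V}_k}\ln\hat q_{a,k}+\hat N_{\hat{\mathcal V}_k,x}\ln\hat q_{k,a}\Big)-\frac{d_{\hat{\mathcal V}_a}}{|\hat{\mathcal V}_a|},\tag{1}$$
where $0\ln0=0$. The score in [14] differs from (1) by a term that does not depend on $a$.

Let $\mathcal E^{[t]}$ be the set of misclassified states after $t$ iterations, under the best one-to-one matching of estimated and true clusters. From a spectral start with the correct $K$, [14] obtains $|\mathcal E^{[t]}|=O_{\mathbb P}(ne^{-cd})$ after $O(\ln n)$ iterations.

### 2.3 Two concentration results

We use the following results in Section 5.6.

*Cumulant bound* [9, Chapter 9]. Consider $T$ random variables that are bounded by $B$ and have a dependency graph of maximal degree $D$. The $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}T(D+1)^{r-1}B^r$ in absolute value.

*Talagrand's inequality* [1, Section 7.7]. Let $Y$ be a function of independent variables that changes by at most $B$ when one variable changes. If the event $Y\ge y$ can always be certified by revealing $r$ variables, then $\mathbb P[Y\le y-tB\sqrt r\,]\,\mathbb P[Y\ge y]\le e^{-t^2/4}$.

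## 3 Cluster Improvement Algorithm with unknown K

We introduce three fixed parameters. The *prior weight* $\beta\ge0$ is our object of study. The *rank penalty* $b\ge0$ separates clusters of nearly equal size, which the prior cannot do. The *clipping level* $\eta\in[0,1)$ keeps the estimates bounded, with $\eta=0$ meaning no clipping.

**Algorithm 1:** One iteration of the Cluster Improvement Algorithm with unknown $K$

1. Number the clusters $1,2,\dots$ in order of decreasing size.
2. Let $\tilde q_{a,k}$ be the point of $[\eta,1/\eta]$ nearest to $\hat q_{a,k}$.
3. Let $u_x(a)$ be the score (1) with $\tilde q$ in place of $\hat q$.
4. Send every state $x$ to a cluster $a$ maximizing $u_x(a)+\beta\ln\hat\alpha_a-b\,a$.
5. Discard empty clusters.

Ties are broken arbitrarily. The choice $\beta=b=\eta=0$ gives the original algorithm.

Call a partition *$\epsilon$-pure* if its clusters can be given types so that at most $\epsilon n$ states lie in a cluster of another type. Several clusters may share a type.

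An upper bound $L\ge K$ is enough to find such a partition. For a stationary path with $T=o(n^2)$, the trimmed count matrix is within spectral distance $O_{\mathbb P}(\sqrt d)$ of $\mathbb E\hat N$ [15]. Its rank-$L$ approximation $\hat R$ thus satisfies $\|\hat R-\mathbb E\hat N\|_F^2=O_{\mathbb P}(d)$. Rows of $[\mathbb E\hat N,\mathbb E\hat N^{\mathsf T}]$ of different types are at squared distance $\Omega(d^2/n)$. Hence every constant-factor solution of $L$-means on the rows of $[\hat R,\hat R^{\mathsf T}]$ is $O_{\mathbb P}(1/d)$-pure.

## 4 Main results

### 4.1 The original algorithm

**Proposition 1.** *Let $\eta=0$, let $\beta,b\ge0$ be arbitrary, and suppose that $\omega(\ln n)=d=o(n^{1/3})$. With high probability, Algorithm 1 has a fixed point with $K+2$ clusters that refines the true partition.*

This covers the original algorithm. It also shows that clipping cannot be omitted from the next theorem.

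### 4.2 Weights above two

**Theorem 1.** *Fix $\beta>2$, $L\ge K$ and a sufficiently small $\eta>0$. There are constants $b_0,\epsilon_0,c,C>0$ such that the following holds.*

*(a) Let $b\ge b_0$. With high probability, for every $\epsilon_0$-pure start with at most $L$ clusters,*
$$\hat K_t^{\mathrm{CI}}=K\quad\text{and}\quad|\mathcal E^{[t]}|\le ne^{-cT/n}\qquad\text{for all }t\ge C\ln n.\tag{2}$$

*(b) Let $b\ge0$ and $C_0>0$, and allow $\epsilon_0$ to depend on $C_0$. With high probability, (2) holds for every start with at most $L$ clusters of the following form: $K$ of the clusters, one of each type, hold all but $\epsilon_0n$ states and contain at most $C_0n/d$ states of the wrong type.*

The start may depend on the sample path in any way. If $T=\omega(n\ln n)$, the recovery in (2) is exact.

### 4.3 Weights below two

**Theorem 2.** *Fix $0\le\beta<2$, and let $\eta$ be zero or sufficiently small. Suppose that*

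*(a) $b$ is sufficiently large, or*

*(b) $\beta>2\sqrt2-2\approx0.83$ and $b\ge0$ is arbitrary.*

*Then there is a $\rho>0$ such that, with high probability, some true cluster contains a set $S^*$ of $\lfloor\rho n\rfloor$ states with the following property. Started from the true partition with $S^*$ split off, Algorithm 1 satisfies*
$$\hat K_t^{\mathrm{CI}}=K+1\quad\text{and}\quad|\mathcal E^{[t]}|\ge\rho n/2\qquad\text{for all }t\ge0 .$$
*In case (b), every sufficiently small $\rho$ works.*

Parts (a) of the two theorems show that $\beta=2$ is the threshold for removing arbitrary surplus clusters. Parts (b) give the same threshold for small surplus clusters without any rank penalty. In particular, the Bayesian choice $\beta=1$ fails.

## 5 Proof of the main results

We first prove a deviation bound that holds uniformly over partitions. Apart from Lemma 6, the proofs of both theorems are deterministic consequences of this bound and of the typical behavior of the sequence of types.

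### 5.1 A uniform deviation bound

Put $\mu_{x,y}=d_xP_{x,y}$, $Z=\hat N-\mu$ and $\psi(f)=e^f-1-f$. Define
$$h(N,\mu)=N\ln\frac N\mu-N+\mu=\sup_f\{(N-\mu)f-\mu\psi(f)\},$$
and abbreviate $h_{A,F}=h(\hat N_{A,F},\mu_{A,F})$. The function $h$ is subadditive, and for $s>0$ it satisfies
$$(N-\mu)f\le sh+s\mu\psi(f/s),\qquad Nf\le h+\mu e^f,\qquad h\ge\frac{(N-\mu)^2}{2\max\{N,\mu\}}.\tag{3}$$

Fix an integer $J$. A partition is *described by* a nonempty set $U$ if its cells are the sets $\mathcal V_i\setminus U$ and at most $J$ subsets of $U$.

**Lemma 1.** *Fix $\delta\in(0,1]$. With high probability, for every nonempty $U$ and every partition described by $U$,*
$$\sum_{\text{cells }A,F}h_{A,F}\le(1+\delta)H(U)+2|U|\ln J .$$

*Proof.* For a deterministic matrix $f$ we have $\sum_yP_{x,y}e^{f_{x,y}}\le\exp\sum_yP_{x,y}(e^{f_{x,y}}-1)$. Applying this at each time step gives
$$\mathbb E\exp\sum_{x,y}\big(Z_{x,y}f_{x,y}-\mu_{x,y}\psi(f_{x,y})\big)\le1.\tag{4}$$

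Put $s=1+\delta/4$. Let $\mathcal F$ consist of $0$ and the numbers $\pm s^k$, $k\in\mathbb Z$, with absolute value in $[1/T,n]$. Then $|\mathcal F|=O(\ln n)$. We claim that
$$\max_{f\in\mathcal F}\{Z_{A,F}f-\mu_{A,F}\psi(f)\}\ge h_{A,F}/s-1 .$$
If $\hat N_{A,F}=0$, take the most negative point of $\mathcal F$. Otherwise the unrestricted maximizer is $O(\ln n)$ in absolute value. If it is below $2/T$ in absolute value, then $h_{A,F}\le1$. If not, rounding it towards zero loses at most a factor $s$, by concavity.

For a given $|U|$ there are at most $e^{H(U)}J^{|U|}(\ln n)^{O(1)}$ choices of $U$, the partition, and a value in $\mathcal F$ for each pair of cells. Apply Markov's inequality to (4) at level $sH(U)+|U|\ln J$. Since $H(U)\ge\max\{|U|,\ln n\}$, the total failure probability tends to zero. The additive constants are absorbed in $(1+\delta-s^2)H(U)$. □

From now on we work on this event for finitely many choices of $J$ and $\delta$. Taking $U=V$ and using (3) gives, for all $A$ and $F$,
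$$h_{A,F}\le Cn,\qquad |Z_{A,F}|\le C\sqrt{n\mu_{A,F}}+Cn\le Cn\sqrt d.\tag{5}$$

The types $\sigma(X_t)$ form a fixed ergodic chain, whose counts fluctuate by $O_{\mathbb P}(\sqrt T)$. With high probability, therefore, $\mu_{V,A}=T\Pi(A)+o(n\sqrt d)$ uniformly in $A$. Moreover $\mu_{V,A}\asymp d|A|$. Taking $U=A$, we obtain
$$h_{V,A}\le CH(A),\qquad d_A\le C|A|(d+\ell_A),\qquad d_A=T\Pi(A)+O(n\sqrt d).\tag{6}$$

### 5.2 Bounding the exceptional states

**Lemma 2.** *For every $\epsilon>0$ there is an $\epsilon'>0$ such that, whenever $|R|\le\epsilon'n$, at most $|R|/\sqrt d$ states satisfy $e(x,R)\ge\epsilon d$.*

*Proof.* Otherwise take a set $Y$ of $\lceil|R|/\sqrt d\,\rceil$ such states. By (6), for small $\epsilon'$,
$$\mu_{Y,R}+\mu_{R,Y}\le Cd|Y|\ell_Re^{-\ell_R}\le d|Y|e^{-\ell_R/2}.$$
Then (3) with $f=\ell_R/2$ gives $h_{Y,R}+h_{R,Y}\ge d|Y|(\epsilon\ell_R/2-1)\ge c\sqrt d\,H(R)$. This contradicts Lemma 1 for $U=Y\cup R$. □

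Call $x$ *$\epsilon$-regular* for a partition if $|Z_{x,F}|$ and $|Z_{F,x}|$ are at most $\epsilon(d+d_x)$ for every cluster $F$. Suppose that all states of a set $Y$ violate this with the same cluster, direction and sign. Then (3) gives
$$h_{Y,F}\ge cd|Y|\quad\text{or}\quad h_{F,Y}\ge cd|Y|,\tag{7}$$
according to the direction. By (5), every partition with at most $L$ clusters thus has at most $Cn/d$ irregular states.

**Lemma 3.** *For every $\epsilon>0$ there is a set $\mathcal B$ with $|\mathcal B|\le ne^{-cd}$ such that:*

*(i) every $x\notin\mathcal B$ is $\epsilon$-regular for the true partition and has $e(x,\mathcal B)<\epsilon d$;*

*(ii) for each fixed $\delta>0$ and all $A$, we have $e(A,\mathcal B)+\mu_{A,\mathcal B}+\mu_{\mathcal B,A}\le\delta H(A)+C|A|$.*

*Proof.* Let $\mathcal B_0$ be the set of irregular states for the true partition. Lemma 1 and (7) give $cd|\mathcal B_0|\le CH(\mathcal B_0)$, so $|\mathcal B_0|/n$ is exponentially small in $d$. Starting from $\mathcal B_0$, keep adding one state that has at least $\epsilon d$ transitions with the current set. By Lemma 2 this stops before the size has doubled. The final set $\mathcal B$ satisfies (i), and $|\mathcal B|\le ne^{-c_0d}$ for some $c_0>0$.

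By (6), $\mu_{A,\mathcal B}+\mu_{\mathcal B,A}\le C(d_A|\mathcal B|+d_{\mathcal B}|A|)/n=o(H(A))$. To bound $e(A,\mathcal B)$, fix a large $\Lambda$ and distinguish three cases.

*Case 1: $|A|\ge ne^{-c_0d/2}$.* Then (6) gives $e(A,\mathcal B)\le2d_{\mathcal B}+1\le C|A|$.

*Case 2: $\ell_A\ge\Lambda d$.* Apply (3) to $h_{V,A}$ with $f=\ln\Lambda$. This gives $e(A,V)\le CH(A)/\ln\Lambda+1$ with $C$ independent of $\Lambda$, which suffices.

*Case 3: neither holds.* Join two states if there is a transition between them. Let $G$ be the union of the components of the graph induced on $\mathcal B$ that meet or are adjacent to $A$, and put $U=A\cup G$. Then $c_0d/3\le\ell_U\le\Lambda d$, and (6) gives
$$\mu_{U,U}\le Cd|U|e^{-\ell_U}.$$
Lemma 1 and (3) with $f=\ell_U/2$ yield $\hat N_{U,U}\le C|U|$. Since $e(A,\mathcal B)\le2\hat N_{U,U}$, it remains to show that $|U|\le C|A|$. We may assume that $|U|\ge2|A|$.

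Every $x\in G\setminus\mathcal B_0$ has $e(x,G)\ge\epsilon d$. By Lemma 2, at least half of $G$ therefore lies in $\mathcal B_0$. So some $Y\subseteq U$ with $|Y|\ge|U|/(16K)$ violates regularity with a common cluster $\mathcal V_k$, direction and sign. Say that the direction is outgoing; the other case is the same. Removing $U$ from $\mathcal V_k$ changes $Z_{Y,\mathcal V_k}$ by $O(|U|)$. As in (7),
$$h_{Y,\mathcal V_k\setminus U}\ge c_1d|U|,$$
where $c_1$ depends only on $\epsilon$ and the BMC.

Every component of the graph on $U$ meets $A$, so $\hat N_{U,U}\ge|U|-|A|$. Taking $f=\ell_U-\ln d$ in (3) gives
$$h_{U,U}\ge(|U|-|A|)\ell_U-|U|\ln d-C|U| .$$
The two rectangles are disjoint. Lemma 1 with parameter $c_1/(2\Lambda)$ now gives $c_1d|U|/3\le|A|\ell_U\le\Lambda d|A|$. □

### 5.3 Rewriting the scores

A *feature* $j$ is a current cluster $\hat{\mathcal V}_k$ together with a direction. We write $\hat N_{A,j}$ for $\hat N_{A,\hat{\mathcal V}_k}$ or $\hat N_{\hat{\mathcal V}_k,A}$ accordingly, and use the same convention for $\mu$, $Z$, $h$, $\hat q$ and $\tilde q$. Incoming features with $d_{\hat{\mathcal V}_k}=0$ vanish and are omitted.

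For $x$ of type $i$, the quantity $\mu_{x,j}$ equals $d_x\hat\alpha_kq^*_{i,j}$ in the outgoing case and $d_{\hat{\mathcal V}_k}q^*_{i,j}/n$ in the incoming case. Here $q^*_{i,j}$ is a weighted average of entries of $q$. Put
$$r_{a,i,j}=\frac{\hat q_{a,j}}{q^*_{i,j}},\qquad f_{a,i,j}=\ln\frac{\tilde q_{a,j}}{q^*_{i,j}},\qquad\chi=r-1-f,$$
and, suppressing the indices,
$$W_x(a)=\sum_j\big(\hat N_{x,j}f-\mu_{x,j}(r-1)\big)=\sum_j\big(Z_{x,j}f-\mu_{x,j}\chi\big).\tag{8}$$

The terms $\mu_{x,j}r$ add up to $d_x$ over the outgoing features and to $\hat N_{V,\hat{\mathcal V}_a}/|\hat{\mathcal V}_a|$ over the incoming ones. Hence $u_x(a)$ equals $W_x(a)$, up to a term independent of $a$ and an error of at most $1/|\hat{\mathcal V}_a|$.

Fix $\delta\in(0,1]$ and put $s=1+\delta$. If $\eta>0$ is small enough, then
$$|f|\le C,\qquad g(f):=s\psi(f/s)+c_2f^2\le\chi\le C\,h(r,1)\tag{9}$$
for some $c_2>0$. To verify this, we consider three cases.

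- Without clipping, $\chi=\psi(f)$. Both bounds follow from strict convexity and compactness.
- With clipping from above, $\psi(f)\le\chi\le r$ and $r\ge2$.
- With clipping from below, $\chi$ is bounded, $r\le1/2$, and $\chi-s\psi(f/s)\ge\delta-se^{f/s}\ge\delta/2$.

Fix $0<\kappa\le\min_i\alpha_i/(2L)$, and call a cluster *large* if it has at least $\kappa n$ states. For small $\epsilon$, an $\epsilon$-pure partition with at most $L$ clusters has a large cluster of each type.

**Lemma 4.** *There is an $\epsilon>0$ such that every $\epsilon$-pure partition with at most $L$ clusters has the following properties.*

*(i) Let $a$ be a large cluster of type $i$ with at most $\epsilon_1n$ states of other types. Then, for all $x\in\mathcal V_i$ and all $j$,*
$$\mu_{x,j}\,h(r_{a,i,j},1)\le C(1+d\epsilon_1^2)(1+d_x/d).$$

*(ii) No $\epsilon$-regular state is sent to a large cluster of another type, and $\epsilon$-regular states of different types are sent to different clusters. In particular, the next partition is $(C/d)$-pure.*

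*Proof.* (i) Write $N=\hat N_{\hat{\mathcal V}_a,j}$ and $\mu=\mu_{\hat{\mathcal V}_a,j}$. Let $\mu'$ be $d_{\hat{\mathcal V}_a}\hat\alpha_kq^*_{i,j}$ in the outgoing case and $\hat\alpha_ad_{\hat{\mathcal V}_k}q^*_{i,j}$ in the incoming case. By (6), $d_{\hat{\mathcal V}_a}\ge cdn$, and the states of the wrong type contribute at most $C(\epsilon_1d+1)n$ to it. Hence
$$r_{a,i,j}=N/\mu',\qquad \ln(\mu/\mu')=O(\epsilon_1+1/d).\tag{10}$$
By (3) and (5),
$$\mu'h(r,1)=h(N,\mu)+(N-\mu)\ln\frac\mu{\mu'}+h(\mu,\mu')\le Cn(1+d\epsilon_1^2).$$
The claim follows because $\mu_{x,j}/\mu'$ equals $d_x/d_{\hat{\mathcal V}_a}$ or $1/|\hat{\mathcal V}_a|$.

(ii) Let $x\in\mathcal V_i$ be regular. Summing its incoming features shows that $d_x\asymp d$. Thus $\mu_{x,j}\ge cd$ for the features of large clusters. Let $\Delta(a,i)$ be the sum of $f_{a,i,j}^2$ over these features. By (8) and (9), every cluster $a$ satisfies
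$$W_x(a)\le C\epsilon d-cd\,\Delta(a,i).$$
By (i), a large cluster $a$ of type $i$ has $W_x(a)\ge-C\epsilon d$. The added terms $\beta\ln\hat\alpha_a-ba$ are never positive, and they are bounded for large clusters. So $\Delta(a,i)\le C\epsilon$ holds for the large clusters of type $i$ and for the cluster chosen by $x$. These constants do not depend on $\epsilon$.

If $j$ belongs to a large cluster of type $k$, then $q^*_{i,j}$ is within $C(\epsilon+1/d)$ of $q_{i,k}$ or $q_{k,i}$. Also $f_{a,i,j}-f_{a,i',j}=\ln(q^*_{i',j}/q^*_{i,j})$. Since types are distinguishable, $\Delta(a,i)+\Delta(a,i')\ge c$ for all $a$ and $i\ne i'$. This proves (ii) for small $\epsilon$. □

### 5.4 Bounding the gain

Take $\epsilon$ from Lemma 4, and take $\mathcal B$ from Lemma 3 with parameter $\epsilon/4$. Increase $C_0$, if necessary, so that every partition with at most $L$ clusters has at most $C_0n/d$ states that are not $\epsilon$-regular.

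Suppose that a *main cluster* $a_i$ has been designated for each type $i$. Let $S$ be the set of states outside the main clusters, let $M$ be the set of states in a main cluster of the wrong type, and put
$$R=S\cup(M\setminus\mathcal B).$$
Call the partition *tidy* if $|M|\le C_0n/d$ and $|R|\le\epsilon_2n$, where $\epsilon_2$ is a small constant chosen below. A tidy partition is $\epsilon$-pure, and its large clusters are exactly the main ones.

For a set $A$ and arbitrary destinations $a(x)$, define the gain
$$\mathcal G(A)=\sum_{x\in A}\big(W_x(a(x))-W_x(a_{\sigma(x)})\big).$$

**Lemma 5.** *Consider partitions with at most $L$ clusters.*

*(i) If the partition is $(C_0/d)$-pure and each $a_i$ is a large cluster of type $i$, then $\mathcal G(A)\le Cn$.*

*(ii) If $\epsilon_2$ is small enough, the partition is tidy, and $|A|\le|R|$, then*
$$\mathcal G(A)\le(1+13\delta)\big(H(R)+H(A)\big)+C|R|,$$
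*where $C$ does not depend on $\epsilon_2$.*

*Proof.* Divide $A$ into at most $KL$ pieces on which the type and the destination are constant. Consider a piece $A'$ and a feature $j$, and write $Z=Z_{A',j}$ and $\mu=\mu_{A',j}$. Let $f$ refer to the destination, and let $f',r'$ refer to the main cluster. By (9), $\delta\psi(-f'/\delta)\le Cf'^2\le Ch(r',1)$. The contribution to $\mathcal G(A)$ is therefore at most
$$\big[Zf-\mu g(f)\big]+\big[-Zf'-\mu\delta\psi(-f'/\delta)\big]+C\mu\,h(r',1).\tag{11}$$
By Lemma 4(i) and (6), the last terms add up to at most $C|A|+CH(A)/d$. By (3), the two brackets are at most $sh_{A',j}$ and $\delta h_{A',j}$. Together with (5), this proves (i).

For (ii), note that the brackets are linear in $\hat N_{A',j}$ and $\mu_{A',j}$, with bounded coefficients. Keep these coefficients, but move the states of $M\cap\mathcal B$ to their own main clusters in the definition of the features. By Lemma 3(ii), this changes the total by at most $\delta H(A)+C|A|$.

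All states outside $R$ now lie in their own main cluster. Refine this partition by the types, by $R$ and by the pieces of $A$. The result is described by $R\cup A$. Let $D$ be the sum of $h$ over all pairs of its cells, and let $D_0$ be the sum over pairs of cells inside $R\cap A$. Lemma 1 for $U=R\cup A$ and $U=R\cap A$, together with the concavity of $H$, gives
$$D+D_0\le(1+\delta)\big(H(R)+H(A)\big)+C|R|.\tag{12}$$
The second brackets in (11) add up to at most $2\delta D$.

For a first bracket, split the cluster of the feature $j$ into its part in $A\setminus R$, indexed by $1$, and the remainder, indexed by $0$. Part $1$ can be nonempty only for a main cluster. In that case (6) gives $\mu_1\le C(\epsilon_2+1/d)\mu_0$. By (3),
$$Z_0f\le sh_0+s\mu_0\psi(f/s),\qquad Z_1f\le\delta h_1+C\mu_1f^2 .$$
For small $\epsilon_2$, the term $c_2f^2$ in $g(f)$ absorbs $C\mu_1f^2$. So the bracket is at most $sh_0+\delta h_1$.

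The terms $h_1$ add up to at most $2D$. The outgoing terms $h_0$ belong to disjoint rectangles in $A\times(A\setminus R)^c$, and the incoming ones to disjoint rectangles in $(A\setminus R)^c\times A$. These two regions intersect only in $(R\cap A)^2$. By subadditivity, the terms $h_0$ add up to at most $D+D_0$. Altogether,
$$\mathcal G(A)\le(1+5\delta)(D+D_0)+2\delta H(A)+C|A|,$$
and (12) completes the proof. □

### 5.5 Proving that $\hat K^{\mathrm{CI}}_t=K$ when $\beta>2$

Choose $\theta\in(0,1)$ and $\delta\in(0,1]$ such that
$$(1+13\delta)(1+1/\theta)<\beta,\tag{13}$$
and take $\eta$ small enough for (9).

*Step 1: a tidy partition contracts.* Keep the same main clusters, and denote the sets after one iteration by $S'$, $M'$ and $R'$.

A cluster that is not main has at most $|R|$ states and is ranked after all main clusters. A state $x$ that chooses such a cluster $a$ thus has
$$W_x(a)-W_x(a_{\sigma(x)})\ge\beta\ln\frac{\kappa n}{|R|}-2\ge\beta\ell_R-C .$$
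Suppose that $|S'|>\theta|R|$, and take $A\subseteq S'$ with $|A|=\lceil\theta|R|\rceil$. Dividing Lemma 5(ii) by $|A|$ gives
$$\beta\ell_R\le(1+13\delta)(1+1/\theta)\ell_R+C .$$
Since $\ell_R\ge\ln(1/\epsilon_2)$, this contradicts (13) for small $\epsilon_2$. Hence $|S'|\le\theta|R|$.

By Lemma 4(ii), $M'$ consists of irregular states, so $|M'|\le C_0n/d$. Outside $R\cup\mathcal B$, each current cluster agrees with a true cluster or with the empty set. If $x\notin\mathcal B$ and $e(x,R)<\epsilon d/4$, it follows for small $\epsilon_2$ that
$$|Z_{x,j}|\le\tfrac\epsilon4(d+d_x)+e(x,R\cup\mathcal B)+\mu_{x,R\cup\mathcal B}+\mu_{R\cup\mathcal B,x}\le\epsilon(d+d_x).$$
Such a state is regular. Lemma 2 therefore gives $|M'\setminus\mathcal B|\le|R|/\sqrt d$.

Thus $|R'|\le(\theta+d^{-1/2})|R|$, and the new partition is tidy. After $C\ln n$ iterations $R$ is empty, and it stays empty. Only the $K$ main clusters then remain, and all misclassified states lie in $\mathcal B$. This proves Theorem 1(b).

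*Step 2: an $\epsilon$-pure partition becomes tidy.* By Lemma 4(ii), the partition is $(C_0/d)$-pure after one iteration. Let $a_i$ be its highest-ranked cluster of type $i$, which is large.

Consider a regular state of type $i$ that does not choose $a_i$ in the next iteration. By Lemma 4(ii), it chooses a cluster that is not large or has type $i$. That cluster is ranked after $a_i$, so the gain of the state is at least $b-2$. By Lemma 5(i) there are at most $Cn/(b-2)$ such states, and none of them chooses a main cluster. The next partition is therefore tidy if $b_0$ is large enough. Step 1 now proves Theorem 1(a). □

### 5.6 Finding a dense set

Let type $1$ have the smallest $\alpha_i$. For a small fixed $\rho$, put
$$m=\lfloor\rho n\rfloor,\qquad\ell=\ln(1/\rho),\qquad\bar\mu_{x,y}=T\Pi_xP_{x,y}.$$
By (6), $\mu_{A,F}=\bar\mu_{A,F}+o(T)$ uniformly. Let $\mu^*\asymp\rho^2T$ be the common value of $\bar\mu_{S,S}$ over the $m$-subsets $S$ of $\mathcal V_1$. In this section and the next, constants do not depend on $\rho$ unless we write $O_\rho$.

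**Lemma 6.** *Let $\delta>0$ and let $\rho$ be small enough. With high probability, some $m$-subset $S^*$ of $\mathcal V_1$ satisfies $Z_{S^*,S^*}\ge(1-\delta)\sqrt{2\mu^*m\ell}$.*

*Proof.* Condition on the sequence of types. The states $X_1,\dots,X_T$ are then independent and uniform in their clusters. We may treat $X_0$ likewise, since this changes each count by at most one.

Put $Y_S=\hat N_{S,S}$, and let $\bar Y$ be its conditional mean. We restrict to type sequences for which $\bar Y=\mu^*+o(n\sqrt d)$ and the frequencies of triples converge to their limits. These have probability tending to one. If $|S\cap S'|=vm$, only equal or adjacent times contribute to the covariance, and
$$\operatorname{Cov}(Y_S,Y_{S'})=\bar Y\,(v^2+O(\rho)).$$

Let $Y$ be $Y_S$ or $Y_S+Y_{S'}$. For $\lambda=O_\rho(d^{-1/2})$, the cumulant bound of Section 2.3 gives
$$\ln\mathbb Ee^{\lambda(Y-\mathbb EY)}=\tfrac12\lambda^2\operatorname{Var}Y+O(T|\lambda|^3)=\tfrac12\lambda^2\operatorname{Var}Y+o(n).$$
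Put $y=\bar Y+\sqrt{2\bar Ym\ell}$. The Gärtner–Ellis theorem at speed $n$ and Chernoff's bound give, respectively,
$$\mathbb P[Y_S\ge y]\ge e^{-m\ell-Cm},\qquad\mathbb P[Y_S\ge y,\ Y_{S'}\ge y]\le e^{-2m\ell/(1+v^2)+Cm}.$$

There are at least $e^{m\ell-Cm}$ sets $S$, and at most $e^{(2-v)m\ell+Cm}$ pairs with overlap $vm$. Observe that
$$2-v-\frac2{1+v^2}=-\frac{v(1-v)^2}{1+v^2}\le0 .$$
The number of sets with $Y_S\ge y$ therefore has mean at least $e^{-Cm}$ and second moment at most $e^{Cm}$. Hence $\mathbb P[\max_SY_S\ge y]\ge e^{-Cm}$.

Changing one $X_t$ changes the maximum by at most $2$, and the event that it reaches $y$ is certified by $2\lceil y\rceil$ variables. Talagrand's inequality with $t^2$ a large multiple of $m$ shows that, with high probability,
$$\max_SY_S\ge y-C\sqrt{\bar Ym}.$$

Finally, (3) and (6) give $d_S=T\Pi(S)+O(m\sqrt{d\ell})$ for all $m$-subsets $S$ of $\mathcal V_1$. Thus $\mu_{S,S}=\mu^*+O(\sqrt{\rho\mu^*m\ell})$. The relative loss is $O(\ell^{-1/2}+\rho^{1/2})$, which is below $\delta$ for small $\rho$. □

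### 5.7 Proving that a surplus cluster survives when $\beta<2$

Put $\beta'=\beta+b/\ell$. In case (a) of Theorem 2 choose $\ell=2b/(2-\beta)$, so that $\beta'=1+\beta/2$. In case (b) take any large $\ell$. In both cases $\beta'$ lies in a compact subinterval of $(2\sqrt2-2,2)$ that depends only on $\beta$.

Fix a small $\gamma>0$ in terms of this interval, and put $\delta=\gamma^3$. We may assume that $\ell$ is large in terms of $\gamma$. Take $S^*$ from Lemma 6.

*Step 1: all other fluctuations are small.* Put $Q^*=S^*\times S^*$. For $Q\subseteq V\times V$ define
$$z(Q)=\frac{\sum_{(x,y)\in Q}Z_{x,y}}{\sqrt{2\mu^*m\ell}},\qquad\nu(Q)=\frac{\sum_{(x,y)\in Q}\bar\mu_{x,y}}{\mu^*},$$
and extend both linearly to functions. Then $z(Q^*)\ge1-\delta$, and $\nu(A\times F)=|A||F|/m^2$ for $A,F\subseteq\mathcal V_1$.

Consider a partition described by $U\supseteq S^*$, with $J=7$ and $|U|=um\le2m$, in which $S^*$ is a union of cells. Let $w$ be a bounded function that is constant on products of cells. Insert $f=w\sqrt{2m\ell/\mu^*}$ into the variational formula for $h$. For large $\ell$, Lemma 1 gives
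$$2z(w)-\nu(w^2)\le u+\delta+o(1).$$
Let $Q$ be a union of products of cells, and take $w=\mathbb 1_{Q^*}+\tau\mathbb 1_Q$. This yields
$$2\tau\big(z(Q)-\nu(Q\cap Q^*)\big)\le\tau^2\nu(Q)+u-1+4\delta .$$
With $\tau=\pm\sqrt{(u-1+4\delta)/(\nu(Q)+\delta)}$ we obtain
$$|z(Q)-\nu(Q\cap Q^*)|\le\sqrt{(\nu(Q)+\delta)(u-1+4\delta)}.\tag{14}$$

*Step 2: the trap.* Let $\mathcal T$ be the family of partitions $(\hat{\mathcal V}_1,\dots,\hat{\mathcal V}_K,S)$, with types $1,\dots,K,1$, such that

- at most $nd^{-3/4}$ states lie in a cluster of the wrong type, and
- $|S\triangle S^*|\le\gamma m$.

Here the indices are names rather than ranks. The start lies in $\mathcal T$, so it suffices to show that one iteration maps $\mathcal T$ into itself.

On $\mathcal T$, each $\hat q_{a,k}$ is within $o(1)$ of the corresponding entry of $q$, so clipping is inactive. We may thus apply Lemma 4 with $\kappa=\rho/2$ even if $\eta=0$. It shows that only $O_\rho(n/d)$ states choose a cluster of the wrong type.

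The clusters $\hat{\mathcal V}_1$ and $S$ have ranks $K$ and $K+1$. A state $x$ of type $1$ therefore decides between them by comparing
$$\Gamma_x=W_x(S)-W_x(\hat{\mathcal V}_1)\quad\text{with}\quad\beta'\ell+O(1).\tag{15}$$

For $F\in\{S,\hat{\mathcal V}_1\}$, (5) and (10) give $f_{F,1,j}=Z_{F,j}/\bar\mu_{F,j}+o(d^{-1/2})=O_\rho(d^{-1/2})$. Hence, for $A\subseteq\mathcal V_1$,
$$\sum_{x\in A}W_x(F)=2m\ell\sum_j\left(\frac{z_{F,j}\,z_{A,j}}{\nu_{F,j}}-\frac{\nu_{A,j}\,z_{F,j}^2}{2\nu_{F,j}^2}\right)+o(n),\tag{16}$$
where $z_{A,j}$ and $\nu_{A,j}$ refer to the rectangle of $A$ and $j$.

Move each state lying in a cluster of the wrong type to $\hat{\mathcal V}_{\sigma(x)}$. By (5), this changes every $z$ and $\nu$ by $o(1)$. In evaluating (16) we may therefore assume that the partition refines the true one.

*Step 3: evaluating the scores.* Let $|A|=\lceil\gamma m/3\rceil$ and put $\xi=|A|/m$. Apply (14) with $U=S^*\cup S\cup A$, so that $u-1\le2\gamma$.

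Every rectangle $Q$ in (16) other than $S\times S$ has $\nu(Q\cap Q^*)\le\gamma$ and $\nu(Q)\ge\delta$. It therefore satisfies $|z(Q)|\le C\sqrt{\gamma\nu(Q)}$. Moreover, $\nu_{A,j}/\nu_{F,j}=|A|/|F|\le\gamma$. So every summand in (16) is $O(\gamma^{3/2})$, except for the two in which $F=S$ and $j$ is a feature of $S$.

For these two summands, (14) gives $z(S\times S)/\nu(S\times S)=1+O(\sqrt\gamma)$. It also shows that replacing $S$ by $S^*$ changes $z(A\times S)$ and $z(S\times A)$ by $O(\gamma^{3/2})$. Consequently,
$$\sum_{x\in A}\Gamma_x=2m\ell\Big(z(A\times S^*)+z(S^*\times A)-\xi+O(\gamma^{3/2})\Big).$$

If $A\subseteq S^*$, apply (14) with $U=S^*$. Both values of $z$ are $\xi+O(\gamma^2)$, so
$$\frac1{|A|}\sum_{x\in A}\Gamma_x\ge(2-C\sqrt\gamma)\,\ell .$$

If $A\cap S^*=\varnothing$, apply (14) with $U=S^*\cup A$ and $Q=(A\times S^*)\cup(S^*\times A)$. This gives $z(Q)\le\sqrt2\,\xi+O(\gamma^2)$, so
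$$\frac1{|A|}\sum_{x\in A}\Gamma_x\le(2\sqrt2-2+C\sqrt\gamma)\,\ell .$$

For small $\gamma$ and large $\ell$, the threshold in (15) lies strictly between these two bounds. Thus fewer than $\gamma m/3$ states of $S^*$ choose $\hat{\mathcal V}_1$, and fewer than $\gamma m/3$ states of $\mathcal V_1\setminus S^*$ choose $S$. Together with the $O_\rho(n/d)$ states of Step 2, this shows that the next partition lies in $\mathcal T$.

Every partition in $\mathcal T$ has $K+1$ clusters of size at least $\rho n/2$. This proves Theorem 2. □

### 5.8 Proving that the original algorithm has a surplus fixed point

Fix $y\in\mathcal V_1$, and let $S$ be the set of other states in $\mathcal V_1$ with a transition to $y$. Split $\mathcal V_1$ into $\{y\}$, $S$ and the remainder $\hat{\mathcal V}_1$. Call $\hat{\mathcal V}_1,\mathcal V_2,\dots,\mathcal V_K$ the main clusters. We show that this partition is a fixed point, using the first expression in (8).

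*Transitions near $y$.* A given list of $k$ transitions occurs at distinct times with probability $O((d/n)^k)$. Indeed, times that form $r\le k$ runs of consecutive steps contribute $O(d^r/n^k)$. Since $d^3=o(n)$, union bounds show that with high probability:

- the only transitions inside $S\cup\{y\}$ are one from each state of $S$ to $y$;
- $e(x,S\cup\{y\})\le3$ for all $x\ne y$.

Lemma 1 with $|U|=1$ bounds all $|Z_{x,\mathcal V_k}|$ and $|Z_{\mathcal V_k,x}|$ by $C\sqrt{d\ln n}$. In particular $d_x\sim T\Pi_x$ uniformly, and $|S|\asymp d$.

*Features of main clusters.* Condition on the types, on the times of the visits to $y$, and on the states just before these visits. Each of $\hat N_{S,\mathcal V_k}$ and $\hat N_{\mathcal V_k,S}$ is then $O(d)$ plus a binomial variable with mean of order $d^2$. It follows that the estimates $\hat q$ between $S$ and a main cluster have relative error $O_{\mathbb P}(1/d)$. The same holds between main clusters, since their counts are within $O_{\mathbb P}(\sqrt T+d^2)$ of the stationary values for the true clusters.

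Let $x\ne y$ and $a\neq\{y\}$. If $a$ has the type of $x$, the main features thus contribute $o(1)$ to $W_x(a)$. Otherwise they contribute at most $-cd$.

*Features of $S$ and $\{y\}$.* For $x\ne y$ these features have $\mu_{x,j}=o(1)$.

- For a main cluster they contribute $O(1)$, and $o(1)$ if $e(x,S\cup\{y\})=0$. The exception is that $W_x(\hat{\mathcal V}_1)=-\infty$ if $\hat N_{x,y}>0$.
- For $S$ they contribute $-\infty$ if $e(x,S)+\hat N_{y,x}>0$. Otherwise they contribute $\hat N_{x,y}\ln r-d_x|S|/d_S+o(1)$, where $1\le r\le Cn$.

In addition, $W_x(\{y\})=-\infty$ for $x\ne y$, because $x$ receives a transition from $\hat{\mathcal V}_1$ and $y$ does not.

*The choices.* The terms with $\beta$ and $b$ are $O(\ln n)=o(d)$. So the states of types $2,\dots,K$ stay where they are, and so do the states of $S$.

For $x\in\hat{\mathcal V}_1$, either $W_x(S)=-\infty$, or $W_x(S)=-1+o(1)$ and $W_x(\hat{\mathcal V}_1)=o(1)$. The terms with $\beta$ and $b$ can only favor $\hat{\mathcal V}_1$, so $x$ stays as well.

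Finally, $W_y(\{y\})=\sum_jh_{y,j}\ge h_{S,y}\ge cd\ln(n/d)$, whereas $W_y(S)=-\infty$ and $W_y(a)\le Cd$ for the main clusters. So $y$ also stays. This proves Proposition 1. □

## 6 Conclusion

The number of clusters that survive the improvement stage can be made a consistent estimator of $K$, and a path of length $\omega(n)$ is enough. With clipping and a large rank penalty, every $\beta>2$ works from all approximate refinements with boundedly many clusters, and no $\beta<2$ does.

For $1<\beta<2$ the failure is caused by the local search. The sum in Lemma 1 is the log-likelihood ratio of the fitted BMC against the true one. For small $\rho$, splitting off $S^*$ therefore lowers the penalized likelihood, and yet the algorithm never removes that cluster.

Some cases remain open. We have not settled the boundary $\beta=2$, nor the clipped algorithm with a small rank penalty and $\beta\le2\sqrt2-2$. Theorem 2 also only shows that a trapping start exists. It does not say whether an efficient first stage can land on one.

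## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. 4th ed. Wiley, 2016.

[2] S. Bhamidi, P. S. Dey, and A. B. Nobel. "Energy landscape for large average submatrix detection problems in Gaussian random matrices". In: *Probability Theory and Related Fields* 168 (2017).

[3] B. Cai, Y. Chen, K. Fang, and X. Lin. "Fused Spatial Latent Block Models for Co-Clustering". arXiv:2606.04495 (2026).

[4] G. Celeux and G. Govaert. "A classification EM algorithm for clustering and two stochastic versions". In: *Computational Statistics & Data Analysis* 14 (1992).

[5] A. Cerqueira and F. Leonardi. "Estimation of the number of communities in the stochastic block model". In: *IEEE Transactions on Information Theory* 66 (2020).

[6] P. A. Chou, T. Lookabaugh, and R. M. Gray. "Entropy-constrained vector quantization". In: *IEEE Transactions on Acoustics, Speech, and Signal Processing* 37 (1989).

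[7] E. Côme and P. Latouche. "Model selection and clustering in stochastic block models based on the exact integrated complete data likelihood". In: *Statistical Modelling* 15 (2015).

[8] T. N. Cronk. *Estimating the number of clusters in a block Markov chain*. Bachelor thesis, Eindhoven University of Technology, 2023.

[9] V. Féray, P.-L. Méliot, and A. Nikeghbali. *Mod-ϕ Convergence: Normality Zones and Precise Deviations*. Springer, 2016.

[10] A. M. Frieze. "On the independence number of random graphs". In: *Discrete Mathematics* 81 (1990).

[11] D. Gamarnik, A. Jagannath, and S. Sen. "The overlap gap property in principal submatrix recovery". In: *Probability Theory and Related Fields* 181 (2021).

[12] S. Queric, C. Vincent-Cuaz, C. Bouveyron, and M. Corneli. "Bridging Maximum Likelihood and Optimal Transport for Efficient Inference and Model Selection in Stochastic Block Models". arXiv:2605.28488 (2026).

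[13] J. Rousseau and K. Mengersen. "Asymptotic behaviour of the posterior distribution in overfitted mixture models". In: *Journal of the Royal Statistical Society, Series B* 73 (2011).

[14] J. Sanders, A. Proutière, and S.-Y. Yun. "Clustering in Block Markov Chains". In: *The Annals of Statistics* 48.6 (2020).

[15] J. Sanders and A. Senen-Cerda. "Spectral norm bounds for block Markov chain random matrices". In: *Stochastic Processes and their Applications* 158 (2023).

[16] T. van Vuren, T. Cronk, and J. Sanders. "Estimating the number of clusters of a Block Markov Chain". arXiv:2407.18287 (2024).

[17] S.-Y. Yun and A. Proutière. "Optimal Cluster Recovery in the Labeled Stochastic Block Model". In: *Advances in Neural Information Processing Systems* 29 (2016).
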